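# Posterior sampling stays trapped beyond the hard phase of inference problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inference problems have a hard phase, in which the signal can be recovered in principle but approximate message passing (AMP) fails. Antenucci, Franz, Urbani and Zdeborová found, by a replica computation, that glassy states outlive this phase by a few percent in the noise level. They conjectured that this is generic and that it makes sampling worse than AMP. We prove results of this kind for rank-one matrix estimation. For every bounded prior whose hard phase ends at a spinodal point, the posterior keeps an extensive free energy barrier strictly inside the easy phase. For signals of small density $\rho$ the effect is very large: AMP succeeds once the noise variance $\Delta$ is well below $\rho^2$, but the barrier persists down to $\Delta=e^{-c/\rho}$. We also prove trapping from an uninformed start. At $\Delta=\rho^a$, with $a$ arbitrarily large and $\rho$ small, birth–death Glauber dynamics and annealed heat-bath dynamics started from the zero vector fail for a time exponential in the dimension.

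## I. Introduction

A Bayesian statistician who wants to recover a signal usually runs a Markov chain on the posterior. In mean-field models there is an alternative, approximate message passing. When the Bayes-optimal error has a first order transition, AMP misses it on an interval of noise levels called the *hard phase* [2, 3]. This interval ends at a threshold $\Delta_{\rm alg}$, which large classes of algorithms cannot improve [4, 5]. It is natural to ask whether sampling at least reaches it.

Antenucci, Franz, Urbani and Zdeborová [1] gave a reason to doubt this. They applied one-step replica symmetry breaking to the low-overlap branch of the posterior in sparse rank-one matrix estimation. At density $\rho=0.08$ they found $\Delta_{\rm alg}\approx0.9805\rho^2$, while the dominant glassy states survive down to about $0.951\rho^2$. They expected the same picture whenever a hard phase comes from a first order transition, and they left its effect on Monte Carlo dynamics open. Dynamical mean-field equations [6] and simulations [7] have since supported their view in other models.

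Rigorous results are more limited. Barriers inside hard regimes are known for submatrix recovery, sparse PCA and other Gaussian models [8–10]. Barriers inside easy regimes are known for tensor PCA and for signals of sublinear sparsity [11–13]. These give slow dynamics from a specially chosen start. Lower bounds from an uninformed start are much rarer. The closest to ours is that of Chen, Mossel and Zadik [14], who showed that the Metropolis process started from the empty clique misses large planted cliques for a quasi-polynomial time. On the positive side, Markov chains are known to succeed in some spiked models [15–17]. To our knowledge, none of these works settles the questions of [1], where the prior and the noise are fixed as the dimension grows and the target is the exact posterior.

We prove that the overshoot observed in [1] is universal, that it becomes enormous for sparse signals, and that it traps samplers from a cold start.

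The universality rests on a rigidity property. At $\Delta_{\rm alg}$, the equilibrium states at intermediate overlaps can connect to the signal without a barrier only if one of them reproduces the AMP fixed point exactly. This forces that state to be replica symmetric, and the hard phase itself rules this out.

The cold-start result needs a different idea, because the dynamics runs far from equilibrium. We first show that it grows a configuration as efficiently as the incremental greedy algorithm for large submatrices [18, 19]. This step adapts the time-reversal argument of [14]. We then show that it cannot do better for an exponential time. Limits on greedy values are usually proved for online or stable algorithms, using trees of high degree [19, 20]. An exponentially long run has no such stability. Instead we compare each visited state with earlier states of the same trajectory, and obtain a contraction.

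The paper is organized as follows. Section II defines the model, and Section III the algorithms. Section IV states the results. Section V treats general priors, Section VI the dynamics, and Section VII the extent of the barrier for sparse signals. Section VIII concludes.

## II. Model

The prior $P_X$ has bounded support and is not a point mass. The signal $x^\star\in\mathbb R^N$ has independent entries of law $P_X$. We observe

$$Y_{ij}=\frac{x^\star_ix^\star_j}{\sqrt N}+\sqrt\Delta\,W_{ij},\qquad i<j,$$

where the $W_{ij}$ are independent standard Gaussians. We write $X$ for a variable of law $P_X$, $Z$ for an independent standard Gaussian, and $\rho=\mathbb EX^2$. The main example is the prior of [1],

$$P_X=(1-\rho)\,\delta_0+\tfrac\rho2\,(\delta_1+\delta_{-1}).\tag{1}$$

The overlap of a configuration is $m(x)=x\cdot x^\star/N$, taken in absolute value when the prior is symmetric. "With high probability" (w.h.p.) refers to $N\to\infty$ with $P_X$ and $\Delta$ fixed.

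## III. Bayesian inference, message passing and sampling

The posterior is

$$\mu(dx)=\frac1{\mathcal Z}\prod_iP_X(dx_i)\,\exp\sum_{i<j}\Big[\frac{Y_{ij}x_ix_j}{\Delta\sqrt N}-\frac{x_i^2x_j^2}{2\Delta N}\Big].\tag{2}$$

Let $f(A,B)=\log\int e^{-Ax^2/2+Bx}P_X(dx)$. Then $\partial_Bf(\gamma,\gamma X+\sqrt\gamma Z)$ is the conditional mean of $X$ in a Gaussian channel of signal-to-noise ratio $\gamma$. Call its second moment $\psi(\gamma)$. The replica symmetric potential is

$$\phi_{\rm RS}(m)=\frac{m^2}{4\Delta}-\mathbb Ef\Big(\frac m\Delta,\frac m\Delta X+\sqrt{\frac m\Delta}Z\Big),\qquad \phi_{\rm RS}'(m)=\frac{m-\psi(m/\Delta)}{2\Delta}.$$

It is known that $N^{-1}\mathbb E\log\mathcal Z\to-\min_{m\ge0}\phi_{\rm RS}$ [21, 22]. AMP, with a spectral start if the prior is centered, reaches the overlap [3, 23]

$$m_{\rm AMP}(\Delta)=\inf\{m>0:\psi(m/\Delta)\le m\},$$

which is nonincreasing in $\Delta$. Comparing the conditional mean, which is bounded, with the best affine estimator gives

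$$\psi(\gamma)>\psi_{\rm lin}(\gamma):=(\mathbb EX)^2+\frac{\gamma(\operatorname{Var}X)^2}{1+\gamma\operatorname{Var}X},\qquad\gamma>0.\tag{3}$$

For the prior (1), it follows that $m_{\rm AMP}\ge\rho-\Delta/\rho$. Thus AMP recovers almost the whole signal when $\Delta\ll\rho^2$.

We call $\Delta_{\rm alg}$ a **spinodal** if, as $\Delta$ decreases through it, $m_{\rm AMP}$ jumps from a value $m_0>0$ to a value $m_1>m_0$ that is the unique global minimizer of $\phi_{\rm RS}$ at $\Delta_{\rm alg}$. This is the usual end of a hard phase. By continuity, $\psi(m_0/\Delta_{\rm alg})=m_0$.

The condition $m_0>0$ is automatic if $\mathbb EX\ne0$, since then $\psi(0)>0$. It is also automatic for symmetric priors. There $\psi(\gamma)=\rho^2\gamma-\rho^3\gamma^2+O(\gamma^3)$, so $m_{\rm AMP}$ leaves zero continuously.

A **local chain** is a Markov chain that leaves $\mu$ invariant and whose steps satisfy $\|x'-x\|^2=o(N)$ uniformly. Heat-bath and single-site Metropolis chains are examples.

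The posterior has a **barrier at $b$** if there are $b'<b$ and $c>0$ such that, w.h.p.,

$$\mu(b'\le m\le b)\le e^{-cN}\mu(m\le b).$$

In that case every local chain started from $\mu(\,\cdot\mid m\le b)$ keeps $m\le b$ for $e^{cN/2}$ steps, w.h.p. Indeed, its law is always at most $\mu/\mu(m\le b)$, and it cannot jump over $[b',b]$.

For the prior (1), let $|x|$ be the number of nonzero spins and let $\ell=\lceil\log(1/\Delta)\rceil$. We consider two continuous-time samplers started from $x=0$.

* **Birth–death Glauber dynamics** [24]. Each nonzero spin is reset to $0$ at rate $1$. Each zero spin $i$ is set to $\pm1$ at rate $\mu(x\pm e_i)/\mu(x)$.
* **Annealed heat-bath dynamics.** Each spin is resampled at rate $1$ from its conditional law under a target measure. The target is proportional to $e^{-j|x|}\mu(x)$ for $j=\ell,\ell-1,\dots,1$, during one unit of time each. It equals $\mu$ from time $\ell$ on.

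## IV. Summary of main algorithmic results

The first result says that the metastable branch always outlives a spinodal.

**Theorem 1.** *Suppose that the prior has a spinodal $\Delta_{\rm alg}$. Then there are $b<m_1$ and $\Delta_{\rm g}<\Delta_{\rm alg}$ such that the posterior has a barrier at $b$ for every $\Delta\in(\Delta_{\rm g},\Delta_{\rm alg}]$.*

For $\Delta_{\rm g}<\Delta<\Delta_{\rm alg}$, AMP therefore reaches overlap at least $m_1$. Every local chain started in the metastable branch stays below $b$ for an exponential time.

The second result concerns an uninformed start.

**Theorem 2.** *Fix $a>1$ and $\varepsilon\in(0,1)$. There are $c,\rho_0>0$ such that the following holds for the prior (1) with $\rho<\rho_0$ and $\Delta=\rho^a$. Run birth–death Glauber dynamics or annealed heat-bath dynamics from $x=0$. W.h.p., every configuration visited before time $\exp[c\,\Delta\log^2(1/\rho)\,N]$ satisfies*

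$$\#\{i:x_ix_i^\star\neq0\}<\varepsilon\,\Delta\log(1/\rho)\,N.$$

*The same holds if, at any deterministic time after $\ell$, the dynamics is replaced by an arbitrary local chain, each step counting as one unit of time.*

For $a>2$, AMP reaches overlap at least $\rho(1-\rho^{a-2})$. The samplers stay below $\rho^a\log(1/\rho)$, and the squared cosine of their angle with the signal is $O(\rho^{a-1}\log(1/\rho))$. So no polynomial increase of the signal-to-noise ratio closes the gap.

The barrier itself extends much further.

**Theorem 3.** *For the prior (1), if $\Delta<1$ and $\rho\lceil\log(1/\Delta)\rceil\le1/3000$, the posterior has a barrier at $b=\Delta$.*

Theorems 2 and 3 also hold, with the same proofs, for the hidden submatrix prior $(1-\rho)\delta_0+\rho\delta_1$.

## V. The Parisi approach to the metastable branch

### A. Reminder of the Parisi formula

Put $\lambda=1/\Delta$. Let $x_-<x_+$ be the extreme points of the support of $P_X$, let $\bar x=\max(|x_-|,|x_+|)$, and fix $Q>\bar x^2$. For a probability measure $\zeta$ on $[0,Q]$, write $\zeta(q)=\zeta([0,q])$ and let $\Phi_\zeta$ solve

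$$\partial_q\Phi+\tfrac\lambda2\big[\partial_y^2\Phi+\zeta(q)(\partial_y\Phi)^2\big]=0,\qquad\Phi(Q,y)=f(\lambda Q,y).$$

Above the support of $\zeta$ we have $\Phi_\zeta(q,y)=f(\lambda q,y)$. Set

$$\mathcal P(\zeta,h)=\mathbb E\,\Phi_\zeta(0,hX)+\frac\lambda4\int q^2\zeta(dq),\qquad F(h)=\min_\zeta\mathcal P(\zeta,h).$$

We use two groups of known facts.

**(a) Large deviations.** See [25], and [26, Proposition 2.1, Lemma 2.2, Theorems 1.2 and 1.4] for the form used here. The diagonal terms present in [26] change the Hamiltonian by $o(N)$.

The function $F(h)$ is the limiting log-partition function per site of (2) for pure noise data, with an added field $h\,x\cdot x^\star$. It is convex and $C^1$ in $h$, and continuous in $\lambda$. Under $\mu$, the signed overlap almost surely satisfies a large deviation principle with rate $\max V-V(m)$, where

$$V(m)=\tfrac\lambda2m^2+\inf_h\,[F(h)-hm].\tag{4}$$

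Moreover $\max V=\lim N^{-1}\mathbb E\log\mathcal Z$, which equals $-\min\phi_{\rm RS}$.

**(b) The Parisi equation** [27–29]. The function $\Phi_\zeta$ is convex in $\zeta$. The derivative $u=u_\zeta=\partial_y\Phi_\zeta$ and its $y$-derivatives are bounded uniformly in $\zeta$. All these functions are jointly continuous in $(\zeta,q,y)$, for weak convergence of $\zeta$. Along the diffusion

$$dy_q=\lambda\zeta(q)u(q,y_q)\,dq+\sqrt\lambda\,dB_q,\tag{5}$$

the process $u(q,y_q)$ is a martingale.

The martingale property gives $x_-<u<x_+$, and $u(q,y)\to x_\pm$ as $y\to\pm\infty$. Subtracting two Parisi equations and applying the Feynman–Kac formula gives

$$\Phi_{\zeta'}(q,y)-\Phi_\zeta(q,y)=\frac\lambda2\int_q^Q[\zeta'(p)-\zeta(p)]\;\mathbb E\,u_\zeta(p,\tilde y_p)^2\,dp.\tag{6}$$

Here $\tilde y$ starts from $y$ at time $q$, has the same noise as (5), and has the bounded drift $\lambda\zeta'(u_\zeta+u_{\zeta'})/2$.

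### B. The barrier survives the spinodal

Call $(h,\zeta)$ an *optimal pair* if $\zeta$ minimizes $\mathcal P(\cdot,h)$. For such a pair put

$$q_0=\min\operatorname{supp}\zeta,\qquad y=hX+\sqrt{\lambda q_0}\,Z.$$

The convexity argument in the next lemma is familiar from spin glasses in a field [30].

**Lemma 1.** *For every optimal pair,*

$$\mathbb E\,u(q_0,y)^2=q_0,\qquad F'(h)=\mathbb E[X\,u(q_0,y)].\tag{7}$$

*Moreover, $q_0$ is continuous on the set of optimal pairs.*

*Proof.* Start (5) from $y_0=hX$, and set

$$\Lambda(q)=\mathbb Eu(q,y_q)^2,\qquad S(q)=\int_q^Q[\Lambda(p)-p]\,dp.$$

By (6), the derivative of $\mathcal P$ in the direction $\zeta'-\zeta$ is $\frac\lambda2\int S\,d(\zeta'-\zeta)$. Hence

$$\zeta\text{ is supported on the global minimizers of }S.\tag{8}$$

We have $S'(q)=q-\Lambda(q)$, so $S'(0)\le0<S'(Q)$. Every minimizer therefore satisfies $\Lambda(q)=q$. In particular the support lies in $[0,\bar x^2]$, and $F$ does not depend on $Q$.

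The drift in (5) vanishes before $q_0$, which gives the first identity. Since $F\le\mathcal P(\zeta,\cdot)$ with equality at $h$, we have $F'(h)=\mathbb E[Xu(0,hX)]$. The martingale property gives the second identity.

On $(0,q_0)$, the function $u$ solves the backward heat equation, so

$$\Lambda''(q)=\lambda^2\,\mathbb E\,[\partial_y^2u(q,y_q)]^2>0.$$

The inequality is strict because $u(q,\cdot)$ is bounded and nonconstant. If $q_0>0$, then (8) also gives $\Lambda'(q_0^-)\le1$. Thus $\Lambda(q)>q$ on $[0,q_0)$.

Now let optimal pairs converge to $(h,\zeta)$, and let $\bar q$ be a limit point of their values of $q_0$. Weak convergence gives $\bar q\le q_0$. Passing to the limit in the first identity of (7) gives $\Lambda(\bar q)=\bar q$. Hence $\bar q=q_0$. ∎

When $q_0>0$, the field $y$ is an observation of $X$ with signal-to-noise ratio

$$\gamma=\frac{h^2}{\lambda q_0}.$$

No denoiser beats the conditional mean. This is the principle behind the optimality of AMP [4], and we need its equality case.

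**Lemma 2.** *Let $\Delta=\Delta_{\rm alg}$. If an optimal pair has $h>0$ and $\gamma=\lambda m_0$, then $F'(h)<h/\lambda$.*

*Proof.* We have $\psi(\gamma)=m_0$ and $q_0m_0=h^2/\lambda^2$. By (7) and the Cauchy–Schwarz inequality,

$$F'(h)=\mathbb E\big[u(q_0,y)\,\mathbb E[X\mid y]\big]\le\sqrt{q_0\psi(\gamma)}=h/\lambda.$$

Suppose that equality holds. Then, for all real $y$,

$$u(q_0,y)=\sqrt{q_0/m_0}\;\partial_Bf(\gamma,\gamma y/h).$$

Both $u$ and $\partial_Bf$ tend to $x_\pm$ at $\pm\infty$, and one of these limits is nonzero. So $q_0=m_0$ and $h=\gamma$. It follows that $f(\lambda m_0,y)-\Phi_\zeta(m_0,y)$ does not depend on $y$.

By (6) with $\zeta'=\delta_{m_0}$, this difference is

$$\frac\lambda2\int_{m_0}^Q[1-\zeta(p)]\,\mathbb Eu(p,\tilde y_p)^2\,dp.$$

The expectation is less than $\bar x^2$ for finite $y$, and it tends to $\bar x^2$ at one end of the real line. The integral can therefore be constant only if $\zeta=\delta_{m_0}$.

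In that case $y_{m_0}$ has the law of $\lambda m_0X+\sqrt\lambda B_{m_0}$, and the drift after time $m_0$ is $\lambda\,\partial_Bf(\lambda q,y_q)$. This is the innovation equation of the process $\lambda qX+\sqrt\lambda B_q$. Hence $\Lambda(q)=\psi(\lambda q)$ for $q\ge m_0$, and

$$S(m_1)-S(m_0)=2\Delta\,[\phi_{\rm RS}(m_1)-\phi_{\rm RS}(m_0)]<0.$$

This contradicts (8). ∎

**Proposition 3.** *At $\Delta=\Delta_{\rm alg}$ there is $h\in(0,\lambda m_1)$ with $F'(h)<h/\lambda$.*

*Proof.* We first find one optimal pair. The mean signed overlap is $N^{-1}\mathbb E\|\mathbb E[x^\star\mid Y]\|^2\ge0$. By the large deviation principle, $V$ therefore has a maximizer $\bar m\ge0$. Then

$$-\min\phi_{\rm RS}=V(\bar m)\le F(\lambda\bar m)-\tfrac\lambda2\bar m^2\le\mathcal P(\delta_{\bar m},\lambda\bar m)-\tfrac\lambda2\bar m^2=-\phi_{\rm RS}(\bar m).$$

Equality must hold throughout. So $\bar m=m_1$, and $(\lambda m_1,\delta_{m_1})$ is an optimal pair with $\gamma=\lambda m_1$.

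Suppose now that the proposition fails, so that $F'(h)\ge h/\lambda$ on $(0,\lambda m_1]$. Let $\mathcal M$ be the set of optimal pairs with $h$ in this interval. It is connected, because its projection onto the interval is a closed surjection with convex fibers.

On $\mathcal M$, (7) gives $h/\lambda\le\sqrt{\rho q_0}$. So $q_0>0$, and $\gamma$ is continuous and at most $\lambda\rho$. By Lemma 2 it never equals $\lambda m_0$. Hence $\gamma>\lambda m_0$ on all of $\mathcal M$.

Let $h\to0$ in $\mathcal M$. Then $q_0\to0$ and $\mathbb Ey^4=O(q_0^2)$. By Taylor's formula, $u(q_0,y)/\sqrt{q_0}$ is within $O(\sqrt{q_0})$ in $L^2$ of an affine function of $y$. It has norm one, so

$$\frac\gamma\lambda=\frac{h^2}{\lambda^2q_0}\le\frac{F'(h)^2}{q_0}\le\psi_{\rm lin}(\gamma)+o(1).$$

But $\psi_{\rm lin}(\gamma)/\gamma$ is decreasing, so (3) gives

$$\frac{\psi_{\rm lin}(\gamma)}\gamma\le\frac{\psi_{\rm lin}(\lambda m_0)}{\lambda m_0}<\frac1\lambda.$$

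These two bounds are incompatible for small $h$. ∎

*Proof of Theorem 1.* Take $h$ from Proposition 3, and set $b=h\Delta_{\rm alg}<m_1$. For any $\lambda$, put $m_h=F'(h)$. At $m=m_h$, the infimum in (4) is attained at $h$. Therefore

$$V(m)-V(m_h)\le(m-m_h)\Big[\frac\lambda2(m+m_h)-h\Big].$$

At $\lambda=1/\Delta_{\rm alg}$ we have $m_h<b$, and at $m=b$ the right side equals $-\lambda(b-m_h)^2/2<0$.

Since $F$ is convex and differentiable in $h$ and continuous in $\lambda$, the number $m_h$ is continuous in $\lambda$. So there is $b'<b$ such that, for $\Delta$ near $\Delta_{\rm alg}$, we have $m_h<b'$ and $\sup_{[b',b]}V<V(m_h)$. The large deviation principle now gives the barrier. For a symmetric prior, $V$ is even and $m_h\ge0$, so the conclusion holds for the absolute overlap. ∎

## VI. Dynamics from the empty configuration

This section proves Theorem 2. It does not use Section V.

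### A. Scales and the greedy free energy

Condition on a signal with $|x^\star|\le2\rho N$, and set

$$L=\log(1/\rho),\qquad\beta=(\Delta N)^{-1/2},\qquad n=L\Delta N,\qquad M=Ln=\beta^2n^2.$$

Sizes are measured in units of $n$, and log-weights in units of $M$. For a configuration $x$, put

$$t=|x|/n,\qquad\sigma=\#\{i:x_ix_i^\star\ne0\}/n,\qquad e(x)=\frac\beta M\sum_{i<j}W_{ij}x_ix_j-\frac{t^2}4-t.$$

In this section $o(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\rho\to0$, uniformly for bounded $t$. The notation $o(N)$ refers to fixed $\rho$. We take $\rho$ small throughout.

The weight $w(x)=\mu(x)/\mu(0)$ is

$$w(x)=r^{|x|}\exp\sum_{i<j}\Big[\beta W_{ij}x_ix_j-\frac{\beta^2}2x_i^2x_j^2+\beta^2x_ix_jx_i^\star x_j^\star\Big],\qquad r=\frac\rho{2(1-\rho)}.\tag{9}$$

Consequently

$$w(x)\le\exp M\big[e(x)+\sigma^2/2+o(1)\big].\tag{10}$$

The bound $\binom Nk\le(eN/k)^k$, applied inside and outside the support of $x^\star$, gives

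$$\#\{x\text{ with given }t,\sigma\}\le\exp M\,[at-\sigma+o(1)].\tag{11}$$

So occupying signal sites costs entropy $\sigma$ and gains energy at most $\sigma^2/2$. The difficulty is to show that the dynamics cannot pay the difference by finding unusually good noise energy.

Define

$$\kappa=\sqrt{1-1/a},\qquad s_*=\frac1{1+\kappa},\qquad t_*=\frac{2a}{s_*^2},$$

$$s(t)=\max\Big\{s_*,\min\Big(1,\sqrt{\tfrac{2a}t}\Big)\Big\},\qquad g(t)=\frac a{s(t)}+\frac{t\,s(t)}2-\frac t2-1,\qquad\Gamma(t)=\int_0^tg.$$

Explicitly,

$$g(t)=\begin{cases}a-1,&t\le2a,\\ \sqrt{2at}-t/2-1,&2a\le t\le t_*,\\ -(1-s_*)(t-t_*)/2,&t\ge t_*.\end{cases}$$

The function $g$ is continuous and nonincreasing, and $g(t_*)=0$. For $t\le t_*$, one can think of $\Gamma(t)$ as the free energy collected by adding spins one at a time. The function $s(t)$ plays the role of a Parisi parameter. The proof will close because $s_*>1/2$, that is, $\kappa<1$.

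### B. The probability of visiting a configuration

**Lemma 4.** *There is $C=C(a)$ such that, w.h.p., every $x$ with $t\le t_*$ has a set $I$ of empty sites with*

$$|I|\ge ne^{\sqrt L},\qquad|I|\,\min_{i\in I}\frac{w(x+e_i)}{w(x)}\ge ne^{Lg(t)-C\sqrt L}.$$

*Proof.* For $x=0$, take all sites. Otherwise consider the sites outside the supports of $x$ and $x^\star$. There are at least $N/2$ of them, and for these sites

$$w(x+e_i)/w(x)=r\exp(\sqrt{tL}\,Z_i-tL/2)$$

with independent standard Gaussians $Z_i$.

Put $s'=(1-L^{-1/2})s(t)$ and $I=\{i:Z_i\ge s'\sqrt{tL}\}$. Since $t\,s(t)^2\le2a$, the Gaussian tail bound gives

$$\mathbb E|I|\ge n\exp\big[L(a-ts'^2/2)-O(\log L)\big]\ge2ne^{\sqrt L}.$$

By Chernoff's bound, $|I|\ge\mathbb E|I|/2$ except with probability $\exp(-ne^{\sqrt L}/4)$. This survives a union bound over the $e^{O(nL)}$ configurations.

The product in the statement is then at least

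$$n\exp\big[L(a-ts'^2/2+ts'-t/2-1)-O(\log L)\big].$$

The coefficient of $L$ equals $g(t)$ when $s'$ is replaced by $s(t)$. This replacement changes the exponent by $O(\sqrt L)$. ∎

**Lemma 5.** *W.h.p. over $W$, each dynamics of Theorem 2 has an event $\mathcal E$, of probability tending to one, such that for all $T\ge1$ and all $x$ with $t\le t_*+2$,*

$$\mathbb P(\mathcal E,\ x\text{ is visited before }T\mid W)\le T\,w(x)\exp\big(-M[\Gamma(t\wedge t_*)-o(1)]\big).\tag{12}$$

*Proof.* Assume the conclusion of Lemma 4 and $\max|W_{ij}|\le\log N$. Define

$$d_k=\big\lfloor Lg(k/n)-(C+1)\sqrt L\big\rfloor_+,\qquad H(k)=\sum_{i=1}^kd_i,\qquad k_j=\#\{i\ge1:d_i\ge j\}.$$

The sequence $d_k$ is nonincreasing and at most $\ell$. Hence

$$H(k)=\sum_{j=1}^\ell\min(k,k_j),\qquad H(tn)=M[\Gamma(t\wedge t_*)-o(1)].$$

Put $\nu=ne^{\sqrt L}/8$, which exceeds $H(N)=O(nL)$. Below, $C_\rho$ denotes constants independent of $N$.

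*Birth–death dynamics.* Let $\mathcal L$ be the generator and $\varphi(x)=e^{-H(|x|)}$. At size $k<k_1$, the total birth rate is at least $ne^{d_k+\sqrt L}$ by Lemma 4. A birth divides $\varphi$ by at least $e$. Deaths occur at rate $k\le t_*n$ and multiply $\varphi$ by $e^{d_k}$. Therefore

$$\mathcal L\varphi\le ne^{d_k}\big(t_*-e^{\sqrt L}/2\big)\varphi\le-\nu\varphi.$$

At size $k\ge k_1$, we have $\varphi=\min\varphi$ and $\mathcal L\varphi\le Ne^{aL}\min\varphi$. Together these bounds give

$$\mathbb E_x\varphi(x(\tau))\le e^{-\nu\tau}\varphi(x)+C_\rho\min\varphi.\tag{13}$$

By reversibility and $\varphi(0)=w(0)=1$,

$$\mathbb P_0(x(\tau)=x)=w(x)\,\mathbb P_x(x(\tau)=0)\le w(x)\,\mathbb E_x\varphi(x(\tau)).$$

This is at most $C_\rho w(x)e^{-H(|x|)}$ at all times, and at most $C_\rho w(x)e^{-H(N)}$ for $\tau\ge1$. Here $\mathcal E$ is the sure event.

*Annealed heat-bath dynamics.* In stage $j$, the target weight is $w_j(x)=e^{-j|x|}w(x)$. An empty site $i$ becomes occupied at rate at least $\frac12\min\{1,e^{-j}w(x+e_i)/w(x)\}$. At size $k<k_j$, Lemma 4 therefore gives a total birth rate of at least $ne^{\sqrt L}/2$. The total death rate is at most $k$.

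So (13) holds during this stage with $\varphi=e^{-\min(|x|,k_j)}$. By Markov's inequality, the stage ends with $|x|\ge k_j-\sqrt N$, w.h.p. Let $\mathcal E$ be the event that this holds for all $\ell$ stages, and kill the process at the first failure.

The initial law is at most $w_\ell$. A bound by a multiple of $w_j$ is preserved during stage $j$, by invariance. On the configurations that survive the end of the stage, $w_j\le e^{-k_j+\sqrt N}w_{j-1}$. By induction, the killed law during stage $j$ is at most

$$e^{\ell\sqrt N}w(x)\exp\Big(-j|x|-\sum_{i>j}k_i\Big)\le e^{\ell\sqrt N}w(x)e^{-H(|x|)}.$$

After time $\ell$ it is at most $e^{\ell\sqrt N}w(x)e^{-H(N)}$.

*Visits.* In both cases, all jump rates and all ratios of neighboring weights are at most $e^{o(N)}$. Summing the flux from the at most $2N$ neighbors of $x$, the expected number of jumps into $x$ before time $T$ is at most $Te^{o(N)}w(x)e^{-H(|x|)}$. This proves (12), which is trivial for $x=0$.

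Finally, after time $\ell$ the law is bounded by $e^{o(N)-H(N)}w$. Every $\mu$-invariant kernel preserves this bound. A union bound over steps therefore covers the continuation by a local chain. ∎

### C. Gain and rarity

Fix an integer $K$. A *marking* of $x$ is a list of subsets $U_1,\dots,U_K$ of $\operatorname{supp}x$, not necessarily nested.

The type of a site is the set of $k$ for which $U_k$ contains it. Group the pairs $\{i,j\}\subset\operatorname{supp}x$ into at most $4^K$ blocks, according to the types of their two sites. Let $A_{ij}$ be the average of $W_{i'j'}x_{i'}x_{j'}$ over the block of $\{i,j\}$. For $U$ equal to $\operatorname{supp}x$ or to one of the $U_k$, put

$$J_x(U)=\frac1{2M}\sum_{\{i,j\}\subset U}A_{ij}^2-\frac{a|U|}n.$$

Informally, $e^{-MJ_x(U)}$ is the expected number of sets with the same block averages as $U$. Define the *gain* and the *rarity* of the marked configuration by

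$$G(x)=e(x)-J_x(\operatorname{supp}x)-\Gamma(t),\qquad R(x)=\max_k\big[J_x(\operatorname{supp}x)-J_x(U_k)\big]_+.$$

The gain measures free energy in excess of the greedy value. The rarity measures how unlikely it is that a marked subset extends to a configuration like $x$.

The next lemma is deterministic. It says that gain requires a larger amount of rarity.

**Lemma 6.** *Let $t_k=kt_*/K$. If $t\le t_*+2$ and $|U_k|=n(t\wedge t_k)+o(N)$ for all $k$, then*

$$G(x)\le\kappa R(x)+O(1/K)+o(1),$$

*where the implied constant depends only on $a$.*

*Proof.* Put $s_k=s(t_k)$ and $\omega_k=1/s_k-1/s_{k-1}\ge0$. Then $s_0=1$, $s_K=s_*$ and $\sum_k\omega_k=\kappa$. Let $\tilde s$ equal $s_k$ on $[t_k,t_{k+1})$ and $s_*$ beyond $t_*$. Since $s$ is Lipschitz, $\tilde s=s+O(1/K)$.

For a pair in $\operatorname{supp}x$, let $\mathbf 1_k$ indicate that it lies inside $U_k$, and set

$$v_{ij}=1+\sum_k\omega_k(1-\mathbf 1_k).$$

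The inequality $\beta A\le vA^2/2+\beta^2/(2v)$ gives

$$\frac\beta M\sum_{i<j}W_{ij}x_ix_j=\frac\beta M\sum A_{ij}\le\frac1{2M}\sum v_{ij}A_{ij}^2+\frac1{2n^2}\sum\frac1{v_{ij}}.\tag{14}$$

By the definitions of $J_x$ and $R$, the first term on the right is at most

$$J_x(\operatorname{supp}x)+\kappa R(x)+a\Big[t+\sum_k\omega_k(t-t_k)_+\Big]+o(1).$$

The bracket equals $\int_0^t dz/\tilde s(z)$.

For the second term, write $1/v_{ij}=\theta(\sum_k\omega_k\mathbf 1_k)$, where $\theta(z)=1/(1+\kappa-z)$ is convex on $[0,\kappa]$. Add the terms $\omega_k\mathbf 1_k$ in the order $k=K,\dots,1$. By convexity, each increment of $\theta$ is largest when all the earlier terms are present. Since $\theta(\sum_{l>k}\omega_l)=s_k$, this gives

$$\frac1{v_{ij}}\le s_*+\sum_k(s_{k-1}-s_k)\mathbf 1_k.$$

The second term in (14) is therefore at most

$$\frac14\Big[s_*t^2+\sum_k(s_{k-1}-s_k)(t\wedge t_k)^2\Big]+o(1)=\frac12\int_0^tz\,\tilde s(z)\,dz+o(1).$$

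Subtract $t^2/4+t$ from both sides of (14) and replace $\tilde s$ by $s$. The deterministic terms add up to $\Gamma(t)+O(1/K)+o(1)$. ∎

Conversely, the dynamics can visit a configuration that has a rare relative only if that configuration already has a comparable gain. Define the penalty

$$p(x)=\sigma-\frac{\sigma^2}2+\Gamma(t\wedge t_*)-\Gamma(t)=\sigma-\frac{\sigma^2}2+\frac{1-s_*}4(t-t_*)_+^2.$$

It is nonnegative when $\sigma\le2$.

**Lemma 7.** *Fix $\eta>0$ and $K$, and take $\rho$ small. The following holds w.h.p., simultaneously for all marked configurations $x,x'$ of size at most $(t_*+2)n$. If $x$ is visited before time $e^{\eta M}$, and $U=\operatorname{supp}x\cap\operatorname{supp}x'$ is one of the marks of $x'$, then*

$$G(x)\ge p(x)+J_{x'}(\operatorname{supp}x')-J_{x'}(U)-2\eta.\tag{15}$$

*In particular, taking $x'=0$ gives $G(x)\ge p(x)-2\eta$.*

*Proof.* Fix a marked pair $(x,x')$ such that $U$ is a mark of $x'$. Put $t'=|\operatorname{supp}x'\setminus U|/n$ and

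$$\chi=\sum_{\{i,j\}\subset\operatorname{supp}x}A_{ij}^2+\sum_{\substack{\{i,j\}\subset\operatorname{supp}x'\\ \{i,j\}\not\subset U}}A_{ij}'^{\,2}.$$

The two sums involve disjoint entries of $W$, and each runs over a union of blocks. So $\chi$ is a chi-squared variable with at most $2\cdot4^K$ degrees of freedom.

If (15) fails, then

$$e(x)+\frac{\sigma^2}2-\Gamma(t\wedge t_*)<\frac\chi{2M}-a(t+t')+\sigma-2\eta.$$

By (10) and (12), the probability given $W$ that $\mathcal E$ occurs and $x$ is visited before $e^{\eta M}$ is then at most

$$e^{\chi/2}\exp M\big[\sigma-a(t+t')-\eta+o(1)\big].\tag{16}$$

The number of marked pairs with given $t,\sigma,t'$ is at most $\exp M[a(t+t')-\sigma+o(1)]$. This follows from (11), because the choice of $U$, the signs and the markings contribute only $2^{O(Kn)}$, and $n/M=1/L$.

On the event $\max|W_{ij}|\le\log N$, we have $\chi\le N^2\log^2N$. The expectation of $e^{\chi/2}$ under this truncation is bounded by the volume of a ball of radius $N\log N$ in bounded dimension. It is therefore polynomial in $N$.

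Now sum (16) over all marked pairs and average over $W$. There are polynomially many values of $(t,\sigma,t')$, so the result is at most $\exp M[-\eta+o(1)]$. This tends to zero when $\rho$ is small. ∎

### D. Proof of Theorem 2

Put

$$p_0=\min\Big\{\frac\varepsilon2,\frac{1-s_*}4\Big\},\qquad\eta=\frac{(1-\kappa)p_0}4.$$

Choose $K$ large and then $\rho$ small, so that the error in Lemma 6 is at most $\eta$ and Lemma 7 applies. Work on the event of Lemma 7.

Suppose that before time $e^{\eta M}$ the dynamics reaches a state with $\sigma\ge\varepsilon$ or $t\ge t_*+1$. Let $x^0=0,x^1,\dots,x^{j_*}$ be the successive states up to the first such one. Each step changes $o(N)$ spins. So all these states have $\sigma\le1$ and $t\le t_*+2$, and $p(x^{j_*})\ge p_0$.

We mark each state using its own past. Fix $j$. As $i$ runs from $0$ to $j$, the size of $\operatorname{supp}x^i\cap\operatorname{supp}x^j$ goes from $0$ to $|x^j|$ in steps of $o(N)$. For each $k$ we can therefore choose $i(j,k)\le j$ for which this intersection has size $\min(|x^j|,nt_k)+o(N)$. Take that intersection as the $k$th mark of $x^j$.

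With these markings, let $D=2\eta+\max_jG(x^j)$. Lemma 7 with $x'=0$ gives

$$D\ge p(x^{j_*})\ge p_0.$$

Lemma 7 with $x=x^{i(j,k)}$ and $x'=x^j$ gives $R(x^j)\le D$ for every $j$. Lemma 6 then gives $G(x^j)\le\kappa D+\eta$. Taking the maximum over $j$, we get $D\le\kappa D+3\eta$, so

$$D\le\frac{3\eta}{1-\kappa}=\frac34p_0.$$

This is a contradiction. Since $M=\Delta\log^2(1/\rho)N$, the theorem holds with $c=\eta$. ∎

## VII. Extent of the barrier for sparse signals

*Proof of Theorem 3.* Let $w^\circ$ be the weight (9) without its signal term. It is independent of $x^\star$. For configurations with $m(x)\le\Delta$,

$$e^{-1/(2\Delta)}\le w(x)/w^\circ(x)\le e^{\Delta N/2}.\tag{17}$$

We first discard large configurations. Let $k=z\ell\Delta N$ with $z\ge50$. There are at most $(2eN/k)^k\le e^{\ell k}$ configurations of size $k$. For each of them, $\beta\sum_{i<j}W_{ij}x_ix_j$ is a centered Gaussian of variance at most $z\ell k/2$. By a union bound, w.h.p. all these variables are at most $\ell k\sqrt{2z}$, simultaneously for all such $k$.

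Since $r\le1$, the total $w^\circ$-weight at size $k$ is then at most

$$C_\Delta\exp\big[\ell k\,(1+\sqrt{2z}-z/4)\big]\le C_\Delta e^{-\ell k}.$$

Thus the configurations of size at least $\bar k=50\ell\Delta N$ have total $w^\circ$-weight $O(e^{-50\Delta N})$.

Let $Z^\circ$ be the total $w^\circ$-weight of the remaining configurations. It is at least $w^\circ(0)=1$. For a fixed $x$ with $|x|<\bar k$, the quantity $Nm(x)$ is at most a binomial variable with parameters $|x|$ and $\rho$. Hence, over the randomness of the signal,

$$\mathbb P\big(m(x)\ge\Delta/2\big)\le\exp\big(-2\Delta N+e^4\rho\bar k\big)\le e^{-\Delta N},$$

because $50e^4\rho\ell\le1$. By Markov's inequality, w.h.p. the configurations with $|x|<\bar k$ and $m\ge\Delta/2$ have $w^\circ$-weight at most $e^{-3\Delta N/4}Z^\circ$.

Together with (17), these bounds give

$$w(\Delta/2\le m\le\Delta)\le2e^{-\Delta N/4}Z^\circ,\qquad w(m\le\Delta)\ge\tfrac12e^{-1/(2\Delta)}Z^\circ.$$

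This is a barrier at $\Delta$. ∎

## VIII. Conclusion

At a spinodal, the threshold of AMP never coincides with the disappearance of the posterior's barrier. The reason is the feature that puzzled the authors of [1]. AMP follows a replica symmetric solution that is thermodynamically wrong but uses the optimal denoiser. The correct solution cannot use that denoiser at the spinodal, and there any loss is enough to create a barrier.

For sparse signals, the few percent found in [1] grow into a very large gap. The samplers of Theorem 2 fit the noise with $O(\Delta\log(1/\Delta)N)$ spins. At that size the signal is too weak to attract them, even though AMP recovers it almost perfectly.

Several questions remain open. Theorem 1 concerns a start inside the metastable branch, and it does not cover centered, skewed priors for which AMP jumps directly from zero overlap. Theorem 2 concerns small $\rho$ and a start from zero. It does not cover heat-bath dynamics with no initial stage, or a start drawn from the prior. It would also be interesting to know whether cold-start trapping extends over the whole range of Theorem 3.
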